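# Strongly Unambiguous Büchi Automata Are Not Polynomially Completable, and Begin an Infinite Succinctness Hierarchy of Learnable Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A Büchi automaton is a *k-SUBA* if no infinite word has more than $k$ final paths. The case $k=1$ gives the strongly unambiguous Büchi automata (SUBAs), and a SUBA is *complete* if every word has a final path. Angluin, Antonopoulos and Fisman proved that SUBAs are polynomially predictable with membership queries. We show that their theorem is one level of an infinite succinctness hierarchy.

Completing an $n$-state binary SUBA, or complementing it as a SUBA, can require $2^{\Omega(\sqrt n)}$ states. For each fixed $k$, converting an $n$-state $(k+1)$-SUBA over a fixed alphabet to a $k$-SUBA can require $2^{\Omega(n^{1/(k+1)})}$ states, even for deterministic safety automata. On finite words the corresponding conversions are polynomial.

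Nevertheless, for each fixed $k$, the $k$-SUBAs are learnable in polynomial time with membership and non-proper equivalence queries. The hypotheses are mod-2 multiplicity automata, and the worst-case dimension needed is $\Theta(n^{2k})$. We also raise the lower bound for converting deterministic weak automata to SUBAs from exponential to factorial, which is optimal up to a factor $2^{O(n)}$.

**2012 ACM Subject Classification** Theory of computation → Automata over infinite objects

**Keywords and phrases** Strongly unambiguous Büchi automata, Backward determinism, Automata succinctness, Complementation, Automata learning

## 1 Introduction

Algorithms that infer a regular ω-language from queries are a way to obtain models of reactive systems. Their running time is measured against the size of a representation of the target. Consequently, a learnability theorem becomes stronger when it is proved for a more succinct representation, even if the languages represented stay the same.

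Maler and Pnueli [12] gave a polynomial time learning algorithm for deterministic weak parity automata (DwPAs), which accept only some of the regular ω-languages. Angluin, Antonopoulos and Fisman [2] gave one for a fully expressive model, the *strongly unambiguous Büchi automata* (SUBAs). In a SUBA every word has at most one *final path*, that is, one path from any state that visits final states infinitely often. They also showed that general Büchi automata are not polynomially predictable with membership queries, under cryptographic assumptions.

The condition "at most one final path" has a natural neighbor on each side. Carton and Michel [9] originally required exactly one final path, which defines the *complete* SUBAs (CUBAs). Bousquet and Löding [7], who introduced SUBAs, extended their polynomial time inclusion test to automata with at most $k$ final paths, for any fixed $k$. We call these $k$-SUBAs. Thus we have a chain of fully expressive classes

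$$\text{CUBA}\subseteq\text{SUBA}\subseteq 2\text{-SUBA}\subseteq 3\text{-SUBA}\subseteq\cdots.$$

On finite words this chain collapses. If an $n$-state automaton has at most $k$ final paths on every finite word, the backward subset construction gives an equivalent automaton with at most $(n+1)^k$ states and exactly one final path on every word. If the same held for infinite words, the choice of level would make no difference to the learnability theorem of [2].

In this work we show that every step of the chain gains superpolynomially in succinctness.

- There are binary SUBAs with $n$ states for which every equivalent CUBA, and every SUBA for the complement, has $2^{\Omega(\sqrt n)}$ states (Theorem 2). The same bound holds for the union with a two-state SUBA (Corollary 4).
- For each fixed $k$, there are $(k+1)$-SUBAs with $n$ states over $2^k+2$ letters for which every equivalent $k$-SUBA has $2^{\Omega(n^{1/(k+1)})}$ states (Theorem 5).

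These separations are our main results. We complement them by showing that every fixed level is learnable in polynomial time with the queries used in [2] (Theorem 8). The theorem of [2] is therefore the first in an infinite sequence, each member of which covers superpolynomially more succinct targets than the previous one. Learnability for fixed $k$ is to be expected from [2] and [7]. Our proof also gives the optimal exponent $2k$ for the size of the hypotheses, and these hypotheses cease to have polynomial size once $k$ grows with $n$ (Theorem 12).

The same method sharpens another size comparison. Deterministic Büchi automata [7], DwPAs and families of DFAs [2, Theorem 4] were known to require $2^{\Omega(n)}$ states when converted to SUBAs. We obtain $n!$ for a DwPA with $n+1$ states (Theorem 7), matching the construction of Carton and Michel up to a factor $2^{O(n)}$.

The closest earlier lower bounds concern unambiguous finite automata (UFAs). Raskin [15] proved that their complementation is superpolynomial. Göös, Kiefer and Yuan [10] proved bounds of $n^{\tilde\Omega(\log n)}$ for complement and union, and Arenas et al. [5] improved the former to $n^{\Omega(\log n)}$. Closing the witnesses of [10] into loops gives a quasi-polynomial bound for complementing SUBAs, and we know of no earlier bound beyond quasi-polynomial. Hromkovič and Schnitger [11] separated polynomial degrees of ambiguity on finite words.

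Those results count *accepting* paths, and our separations have a different cause. The witnesses of Theorem 5 are deterministic, so they never have two accepting paths. The complements in Theorem 2 have deterministic Büchi automata of linear size. What we exploit is that an automaton with few final paths must respond to a periodic word with short loops. Exchanging loops is a classical device in lower bounds for Büchi complementation, due to Michel [13] and developed by Yan [16]. Our main new ingredient is a SUBA that rejects all words of period $m$, but accepts some mixture of the periods in any large set of them.

In §2 we give the definitions, and in §3 the lemma on mixing periods. In §4 we construct the SUBA just described and prove the bounds for completion, complement and union. The hierarchy and the factorial bound are in §5. Learning is treated in §6, and §7 lists open questions.

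## 2 Büchi Automata With Few Final Paths

Positions in words are numbered from 0, and $w[p]$ is the letter of $w$ at position $p$. A nondeterministic Büchi automaton (NBA) is a tuple $\mathcal A=(\Sigma,Q,Q_0,\Delta,F)$ with initial states $Q_0$, transitions $\Delta\subseteq Q\times\Sigma\times Q$ and final states $F$. A *path* on $w$ is a sequence of states $q_0,q_1,\ldots$ with $(q_p,w[p],q_{p+1})\in\Delta$ for every position $p$. It may start in any state. An infinite path is *final* if it visits $F$ infinitely often, and *accepting* if in addition $q_0\in Q_0$. We write $[\![\mathcal A]\!]$ for the set of words with an accepting path.

The transitions are *deterministic* if each state has at most one successor on each letter, and *reverse deterministic* if each state has at most one predecessor on each letter. They are *bideterministic* if both hold. A deterministic Büchi automaton (DBA) has deterministic transitions and one initial state. A *safety automaton* has $F=Q$.

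- $\mathcal A$ is a **$k$-SUBA** if every $w\in\Sigma^\omega$ has at most $k$ final paths.
- $\mathcal A$ is a **SUBA** if it is a 1-SUBA.
- $\mathcal A$ is a **CUBA** if every $w\in\Sigma^\omega$ has exactly one final path.

Every NBA with $n$ states has an equivalent CUBA with at most $(12n)^n$ states [9]. A CUBA is complemented by replacing $Q_0$ with $Q\setminus Q_0$.

For $w\in\Sigma^\omega$, let $P(w)$ be the set of states at which some final path on $w$ starts. In a $k$-SUBA, $|P(w)|\le k$. In any NBA, for all $u\in\Sigma^*$ and $w,w'\in\Sigma^\omega$,

$$P(w)\subseteq P(w')\ \text{ and }\ uw\in[\![\mathcal A]\!]\quad\Longrightarrow\quad uw'\in[\![\mathcal A]\!].\tag{1}$$

## 3 Mixing Periodic Words

Fix an NBA. For a finite word $v$ and states $p,q$, define $G_v(p,q)$ as follows. It is 0 if there is no path on $v$ from $p$ to $q$. It is 2 if some such path takes a transition out of a final state. Otherwise it is 1.

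The *profile* of a nonempty word $v$ consists of the set $P(v^\omega)$ together with the restriction of $G_v$ to $P(v^\omega)\times P(v^\omega)$.

▶ **Lemma 1.**

1. *If the nonempty words $v_1,v_2,\ldots$ all have the same profile, then $P(v_1^\omega)\subseteq P(v_1v_2\cdots)$.*
2. *In a $k$-SUBA with $N$ states, the words $v$ with $P(v^\omega)\ne\emptyset$ have at most $3^{k^2}N^k$ different profiles. In a SUBA they have at most $N$.*

**Proof.** Take a final path on $v_1^\omega$, and let $p_t$ be its state after $t$ copies of $v_1$. Every $p_t$ belongs to $P(v_1^\omega)$. The value $G_{v_1}(p_{t-1},p_t)$ is nonzero for all $t\ge1$, and is 2 for infinitely many $t$. Since the profiles agree, this value equals $G_{v_t}(p_{t-1},p_t)$. Concatenating paths that witness these values gives a final path on $v_1v_2\cdots$ from $p_0$.

For the second part, there are at most $N^k$ nonempty sets of at most $k$ states, and at most $3^{k^2}$ matrices on each. If $P(v^\omega)=\{p\}$, the preceding paragraph shows that $G_v(p,p)=2$, so $p$ determines the profile. ◀

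## 4 A Negative Result for Completing SUBAs

▶ **Theorem 2.** *For every $m\ge2$ there is a language $L_m\subseteq\{0,1\}^\omega$ with the following properties.*

1. *$L_m$ is accepted by a SUBA with at most $8m^2+1$ states, and its complement is accepted by a DBA with at most $16m^2$ states.*
2. *Every CUBA for $L_m$, and every SUBA for its complement, has at least $2^{m/2}$ states.*
3. *Every $k$-SUBA for the complement of $L_m$ has at least $2^{m/(2k)}/3^k$ states.*

The proof rests on the following construction. Here we need only $R=1$. Larger values of $R$ slow the automaton down and are used in §5.

▶ **Lemma 3.** *Let $m\ge2$, $R\ge1$ and $T=4m$. There is a safety automaton $\mathcal C(m,R)$ over $\{0,1\}$, with bideterministic transitions and at most $2mRT$ states, such that:*

- *(a) every ω-word has at most one path;*
- *(b) no word $y^\omega$ with $y\in\{0,1\}^m$ has a path;*
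- *(c) for every $K\subseteq\{0,1\}^m$ with $|K|>2^{m/2}$, there are $y_0,\ldots,y_{T-1}\in K$ such that $(y_0^Ry_1^R\cdots y_{T-1}^R)^\omega$ has a path.*

The idea is to write the input in rows of length $m$. One column must carry a fixed clock signal. Each of the other columns must, at an appointed time, stay constant for longer than the clock ever does. This prevents a second column from serving as the clock.

**Proof.** Let $M=mRT$, and let $\pi=0011(01)^{2m-2}$, a word of length $T$. Define the clock sequence by

$$\gamma(\rho)=\pi\big[\lfloor\rho/R\rfloor\bmod T\big]\qquad(\rho\ge0).$$

Read cyclically, $\pi$ has no three equal consecutive letters and has exactly one occurrence of $00$. Hence $\gamma$ never has more than $2R$ equal consecutive values, and its runs of $2R$ zeros start exactly at the multiples of $RT$.

A *phase* is a number $\phi\in\{0,\ldots,M-1\}$. Given $\phi$ and a position $p$, write $p+\phi=m\rho+c$ with $0\le c<m$. We say that $p$ is in *row* $\rho$, *column* $c$ and *band* $\lfloor\rho/R\rfloor$, and has *address* $(p+\phi)\bmod M$. An ω-word *fits* $\phi$ if it satisfies two conditions.

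- **(C1)** Every position in column 0 carries the letter $\gamma(\rho)$, where $\rho$ is its row.
- **(C2)** For each $c\in\{1,\ldots,m-1\}$ and each $t\equiv4c\pmod T$, the positions of column $c$ in bands $t,t+1,t+2$ all carry the same letter.

We call each set of positions in (C2) a *test*. Unless it is cut off by the start of the word, a test consists of $3R$ consecutive entries of its column.

*The automaton.* A test of column $c$ has first address $f_c=4cRm+c$ and last address $l_c=((4c+3)R-1)m+c$. The intervals $[f_c,l_c]$ are pairwise disjoint, so one bit of memory suffices for all tests.

For each address $x$ there are two states $(x,0)$ and $(x,1)$ if $f_c<x\le l_c$ for some $c$, and one state $(x,\bot)$ otherwise. All states are initial and final. On the letter $\sigma$, the state $(x,\beta)$ moves to $((x+1)\bmod M,\beta')$, where

$$\beta'=\begin{cases}\sigma&\text{if }x=f_c\text{ for some }c,\\ \bot&\text{if }x=l_c\text{ for some }c,\\ \beta&\text{otherwise.}\end{cases}$$

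This transition is omitted if $x$ is in column 0 and $\sigma$ violates (C1). It is also omitted if $x$ is an address of a test other than its first address, and $\sigma\ne\beta$.

There are at most $2M$ states, and the transitions are deterministic. They are reverse deterministic because the stored bit is erased only when it equals the letter read. A word has a path starting at address $\phi$ if and only if it fits $\phi$. That path is unique: if $f_c<\phi\le l_c$, the bit stored at the start must equal the letter read on first reaching address $l_c$.

*Proof of (a).* Suppose a word fits two phases $\phi<\phi'$. If $\phi'-\phi=md$ for an integer $d$, then $0<d<RT$, and (C1) gives $\gamma(\rho)=\gamma(\rho+d)$ for all large $\rho$. This contradicts the location of the runs of $2R$ zeros.

Otherwise, column 0 for $\phi$ is a column $c\ne0$ for $\phi'$. A full test of that column gives $3R$ equal consecutive values of $\gamma$, which is also impossible.

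*Proof of (b).* For every phase, each column of $y^\omega$ is constant. Hence (C1) fails.

*Proof of (c).* Call two coordinates $j,j'\in\{0,\ldots,m-1\}$ *twins* if $y[j]\oplus y[j']$ has the same value for all $y\in K$. This is an equivalence relation, and every twin of a coordinate that is nonconstant on $K$ is itself nonconstant. A member of $K$ is determined by one bit for each class of nonconstant coordinates. As $|K|>2^{m/2}$, there are more than $m/2$ such classes, so one of them is a singleton $\{j\}$.

For $j'\ne j$, consider the two nonempty sets

$$\{y[j']:y\in K,\ y[j]=0\}\quad\text{and}\quad\{y[j']:y\in K,\ y[j]=1\}.$$

If they were disjoint, $j'$ would be a twin of $j$. Thus for each $c\in\{1,\ldots,m-1\}$ we can choose $y_{c,0},y_{c,1}\in K$ that have bits 0 and 1, respectively, at coordinate $j$, and that agree at coordinate $(j+c)\bmod m$. For $c=0$, choose any $y_{0,0},y_{0,1}\in K$ with bits 0 and 1 at coordinate $j$. Put

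$$y_t=y_{\lfloor t/4\rfloor,\,\pi[t]}\quad(0\le t<T),\qquad w=(y_0^R\cdots y_{T-1}^R)^\omega.$$

We check that $w$ fits the phase $(-j)\bmod M$. Since $w$ has period $M$, its letter in row $\rho$ and column $c$ is $w[m\rho+j+c]$. This is bit $(j+c)\bmod m$ of $y_t$, where $t=\lfloor\rho'/R\rfloor\bmod T$, with $\rho'=\rho$ if $j+c<m$ and $\rho'=\rho+1$ otherwise.

For $c=0$ the letter is $\pi[t]=\gamma(\rho)$, so (C1) holds. For a position in a test of column $c$, we have $t\in\{4c,\ldots,4c+3\}$ for either value of $\rho'$. Then $y_t$ is $y_{c,0}$ or $y_{c,1}$, and these agree at coordinate $(j+c)\bmod m$. So (C2) holds. ◀

**Proof of Theorem 2.** Let $L_m$ consist of the words that have a suffix with a path in $\mathcal C(m,1)$. Here $M=4m^2$.

To obtain a SUBA, add to $\mathcal C(m,1)$ a nonfinal state $s$ with loops on both letters. Add a transition $(s,\sigma,q)$ whenever the old state $q$ has no predecessor on $\sigma$, and make all states initial. Every state now has exactly one predecessor on each letter. Thus a path on a suffix extends uniquely to the whole word, and the automaton accepts $L_m$. Two final paths on the same word both eventually stay in $\mathcal C(m,1)$. By Lemma 3(a) they have a common tail, so they are equal.

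A DBA for the complement tries the phases in turn. It stores the current address, together with the bit of the current test if it has seen one. When it detects a violation of (C1) or (C2) at address $x$, it clears the bit and *restarts* in a final state with address $(x+2)\bmod M$. This increases the phase by one modulo $M$. Only the restart states are final, and four states per address suffice.

If there are finitely many restarts, the suffix after the last one fits a phase, so the word is in $L_m$. If there are infinitely many, every phase is violated within every suffix, so the word is not in $L_m$. This proves part 1.

Now let $\mathcal B$ be a $k$-SUBA for the complement. By Lemma 3(b), applied to the rotations of $y$, it accepts $y^\omega$ for every $y\in\{0,1\}^m$. Suppose these $2^m$ words $y$ have fewer than $2^{m/2}$ profiles in $\mathcal B$. Then some set $K$ of more than $2^{m/2}$ of them shares one profile. By Lemma 1 and (1), $\mathcal B$ accepts every word of $K^\omega$. By Lemma 3(c), one of these words is in $L_m$, a contradiction.

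So there are at least $2^{m/2}$ profiles, and Lemma 1 gives both bounds for the complement. The bound for CUBAs follows because a CUBA is complemented without adding states. ◀

The language $1\{0,1\}^\omega$ has a two-state CUBA, whose state is the next letter to be read. This gives a lower bound for union.

▶ **Corollary 4.** *Every SUBA for $L_m\cup1\{0,1\}^\omega$ has at least $2^{m/2}$ states.*

**Proof.** Such a SUBA accepts $1w$ for every $w$, so it has a final path on every $w$ and is a CUBA. Take as new initial states the successors on 0 of its initial states. The result is a CUBA for $\{w:0w\in L_m\}=L_m$. ◀

## 5 Size Comparisons for $k$-SUBAs

### 5.1 Comparison of Consecutive Levels

We now apply the mixing argument repeatedly. Each round preserves the starting states of the final paths found so far and forces one more. The words produced in one round serve as the periods of the next, which is why we need clocks of different speeds.

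▶ **Theorem 5.** *For all $k\ge1$ and $m\ge2$ there is a $(k+1)$-SUBA $\mathcal A_{k,m}$ with at most $2(4m)^{k+1}$ states, over an alphabet of $2^k+2$ letters, such that every equivalent $k$-SUBA has at least $2^{m/(2k)}/3^k$ states. Moreover, $\mathcal A_{k,m}$ is a safety automaton with one initial state and bideterministic transitions.*

**Proof.** Let $T=4m$ and $\Gamma=\{0,1\}^k$. We view a word over $\Gamma$ as $k$ binary *tracks*, numbered $1,\ldots,k$.

Let $\mathcal C_0$ have one state, with a loop on every letter of $\Gamma$. For $1\le i\le k$, let $\mathcal C_i$ run $\mathcal C(m,T^{i-1})$ on track $i$ and ignore the other tracks. List the states of the disjoint union of $\mathcal C_0,\ldots,\mathcal C_k$ as $p_0,\ldots,p_{r-1}$.

To form $\mathcal A_{k,m}$, add two letters $a,b$, states $s_0,\ldots,s_{r-1}$, transitions $(s_j,a,s_{j+1})$ for $j<r-1$, and transitions $(s_j,b,p_j)$ for all $j$. The initial state is $s_0$, and all states are final. The transitions are bideterministic, and the language is

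$$L=\{a^jbw:\ 0\le j<r\text{ and }w\in\Gamma^\omega\text{ has a path from }p_j\}.$$

Since $T\ge8$, the number of states is

$$2r\le2+4m\sum_{i=1}^kT^i\le2+\tfrac87T^{k+1}\le2T^{k+1}.$$

By Lemma 3(a), a word $w\in\Gamma^\omega$ has at most one path in each $\mathcal C_i$. Every other word with an infinite path has the form $a^jbw$ with $w\in\Gamma^\omega$, and its paths are determined by their tails on $w$. Hence $\mathcal A_{k,m}$ is a $(k+1)$-SUBA.

Suppose that $\mathcal B$ is a $k$-SUBA for $L$ with $N$ states, where $3^{k^2}N^k<2^{m/2}$. For the rest of the proof, profiles and the sets $P(\cdot)$ refer to $\mathcal B$.

**Claim.** *Let $0\le i\le k$. For all $z_{i+1},\ldots,z_k\in\{0,1\}^m$ there is a word $v$ over $\Gamma$ of length $mT^i$ such that track $h$ of $v$ is $z_h^{T^i}$ for every $h>i$, and $|P(v^\omega)|\ge i+1$.*

We use induction on $i$. For $i=0$ the tracks specify $v$ completely. The word $v^\omega$ has a path in $\mathcal C_0$, so it is a suffix of a word of $L$. Therefore $P(v^\omega)\ne\emptyset$.

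Let $i\ge1$, fix $z_{i+1},\ldots,z_k$, and put $R=T^{i-1}$. For each $y\in\{0,1\}^m$, apply the induction hypothesis to $y,z_{i+1},\ldots,z_k$. It gives a word $v_y$ of length $mR$ with $|P(v_y^\omega)|\ge i$, whose track $i$ is $y^R$ and whose track $h$ is $z_h^R$ for $h>i$.

By Lemma 1, these words have fewer than $2^{m/2}$ profiles. So there is a set $K$ with $|K|>2^{m/2}$ such that all $v_y$ with $y\in K$ have the same profile. Choose $y_0,\ldots,y_{T-1}\in K$ by Lemma 3(c), and put

$$v=v_{y_0}v_{y_1}\cdots v_{y_{T-1}}.$$

This word has the required length and the required tracks $h>i$. By Lemma 1,

$$P(v_{y_0}^\omega)\subseteq P(v^\omega).\tag{2}$$

We show that the inclusion is strict. Track $i$ of $v^\omega$ is $(y_0^R\cdots y_{T-1}^R)^\omega$, so $v^\omega$ has a path from some state $p_j$ of $\mathcal C_i$. Thus $a^jbv^\omega\in L$. Track $i$ of $v_{y_0}^\omega$ is $y_0^\omega$, so Lemma 3(b) gives $a^jbv_{y_0}^\omega\notin L$. By (1), the two sets in (2) differ. Hence $|P(v^\omega)|\ge i+1$, proving the claim.

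For $i=k$, the claim gives a word with at least $k+1$ final paths in $\mathcal B$, a contradiction. Therefore $3^{k^2}N^k\ge2^{m/2}$, which is the stated bound. ◀

▶ Remark 6. The witnesses above have small DwPAs. They can also be made large for DwPAs and for families of DFAs (FDFAs) [4]. By [2, Theorem 3], there are binary SUBAs with $O(n)$ states whose languages require $2^n$ states in both of these models. Take the disjoint union of such a SUBA and an $n$-state witness from Theorem 5, over disjoint alphabets. This is a $(k+1)$-SUBA with $O(n)$ states, and all three lower bounds follow by restricting the alphabet.

### 5.2 Comparison to DwPAs and FDFAs

Reversing a DFA with $n$ states costs at most $2^n$ states. For infinite words the cost is factorial, even when acceptance only requires reaching a sink. An automaton of this kind is both a DBA and a DwPA.

▶ **Theorem 7.** *For every $n\ge2$ there is a DBA $\mathcal D_n$ with $n+1$ states over three letters, whose only final state is a sink, such that every equivalent SUBA has at least $n!$ states. Every equivalent $k$-SUBA has at least $(n!)^{1/k}/3^k$ states.*

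**Proof.** The states are $1,\ldots,n$ and the final sink $\top$, and state 1 is initial. The letters $a$ and $b$ act on $\{1,\ldots,n\}$ as generators of the symmetric group. The letter $c$ sends 1 to $\top$, and sends each $i\ge2$ to $i-1$.

For each permutation $\tau$, choose $x_\tau\in\{a,b\}^*$ that acts as $\tau$, and put $v_\tau=x_\tau\,c\,x_{\tau^{-1}}$. This word moves the states along the chain

$$\tau^{-1}(n)\to\tau^{-1}(n-1)\to\cdots\to\tau^{-1}(1)\to\top.$$

Hence $uv_\tau^\omega$ is accepted for every finite word $u$.

Let $\tau\ne\tau'$. There are states $p,q\ne\top$ such that $p$ precedes $q$ in the chain of $\tau$ and follows it in the chain of $\tau'$. Thus for some $r,s\ge1$ the word $v=v_\tau^rv_{\tau'}^s$ leads from $p$ back to $p$. If $u$ leads from 1 to $p$, then $uv^\omega$ is rejected, while $uv_\tau^\omega$ is accepted.

By Lemma 1 and (1), the words $v_\tau$ and $v_{\tau'}$ have different profiles in every NBA equivalent to $\mathcal D_n$. This gives $n!$ profiles with nonempty state sets, and both bounds follow from Lemma 1. ◀

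The upper bound of [9] is $(12(n+1))^{n+1}=n!\cdot2^{O(n)}$, so the bound for SUBAs is optimal up to a factor $2^{O(n)}$. When the source is a general NBA and the target is a CUBA, a bound of this order already follows from lower bounds for Büchi complementation [13, 16]. Those arguments do not apply to $\mathcal D_n$, which is complemented by exchanging final and nonfinal states.

The same language has an FDFA with $2n+2$ states. Its leading automaton is $\mathcal D_n$, and each progress DFA has one state, which is accepting only in the DFA for $\top$.

The bound $n!$ also holds for strongly unambiguous automata with a generalized Büchi condition on transitions. There too, the unique final path on $v^\omega$ repeats a loop on $v$, and such loops at a common state can be mixed freely. Hence the $(n+1)^n$-state translation of weak alternating automata by Preugschat and Wilke [14] is also optimal up to a factor $2^{O(n)}$.

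## 6 Learning $k$-SUBAs With MQs and Non-Proper EQs

We use the query model of [2]. Following Calbrix, Nivat and Podelski [8], a regular ω-language $L$ is represented by the language of finite words

$$(L)_\$=\{u\$v:\ u\in\Sigma^*,\ v\in\Sigma^+,\ uv^\omega\in L\}.$$

A *mod-2 multiplicity automaton* (mod-2-MA) of dimension $d$ consists of a row vector $\iota$, a $d\times d$ matrix $\mu_\sigma$ for each letter $\sigma$, and a column vector $\eta$, all over $\mathrm{GF}(2)$. It accepts $\sigma_1\cdots\sigma_\ell$ if $\iota\mu_{\sigma_1}\cdots\mu_{\sigma_\ell}\eta=1$. The transition matrices of a UFA with $d$ states give an equivalent mod-2-MA of dimension $d$. The direct sum of several mod-2-MAs computes the sum of their outputs modulo 2.

A membership query (MQ) asks whether $uv^\omega\in L$. A non-proper equivalence query (EQ) proposes a mod-2-MA for $(L)_\$$ and, if it is wrong, receives a finite word that it misclassifies. Polynomial time means polynomial in the number of states of the target, the size of the alphabet and the length of the longest counterexample.

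▶ **Theorem 8.** *For every fixed $k$, the regular ω-languages represented by $k$-SUBAs can be learned in polynomial time using MQs and non-proper EQs.*

As in [2], the learner is the algorithm of the following result. What must be supplied is a bound on the dimension.

▶ **Lemma 9** (Beimel et al. [6]). *A language of finite words accepted by a mod-2-MA of dimension $d$ can be learned using membership queries and equivalence queries with mod-2-MA hypotheses, in time polynomial in $d$, the size of the alphabet and the length of the longest counterexample.*

▶ **Lemma 10.** *If $L$ is accepted by a $k$-SUBA with $n$ states, then $(L)_\$$ is accepted by a mod-2-MA of dimension at most $2\cdot9^{k^2}n^{2k}$.*

**Proof.** For $S\subseteq Q$, let $g_S(u,v)=1$ if $uv^\omega$ has an accepting path whose states after $u,uv,uv^2,\ldots$ all belong to $S$, and let $g_S(u,v)=0$ otherwise. Thus $g_Q(u,v)$ indicates whether $uv^\omega\in L$. Working modulo 2, define

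$$h_S=\sum_{S'\subseteq S}g_{S'}.$$

Every proper subset of $Q$ has an even number of supersets in $Q$, so $g_Q=\sum_{S\subseteq Q}h_S$.

Suppose $S$ contains a state $q\notin P(v^\omega)$. Then $g_{S'}(u,v)=g_{S'\cup\{q\}}(u,v)$ for all $S'$, and the terms of $h_S(u,v)$ cancel in pairs. Also $h_\emptyset=0$. Therefore

$$g_Q=\sum_{S\in\mathcal F}h_S,\tag{3}$$

where $\mathcal F$ is the family of nonempty sets contained in $P(w)$ for some $w\in\Sigma^\omega$. These sets have at most $k$ elements, so $|\mathcal F|\le n^k$.

Fix $S\in\mathcal F$ and a word $w$ with $S\subseteq P(w)$. For a finite word $x$, let $H_x$ be the restriction of $G_x$ to $Q\times S$. Every nonzero row of $H_x$ is indexed by a state of $P(xw)$. Hence $H_x$ has at most $k$ nonzero rows, and it takes at most $3^{k^2}n^k$ values as $x$ varies. Moreover, $H_{\sigma x}$ is determined by $\sigma$ and $H_x$.

The value $h_S(u,v)$ is determined by $H_u$ and the restriction of $G_v$ to $S\times S$. So it can be computed by a partial DFA that reads $u\$v$ from right to left. This DFA first computes $H_v$, using a separate start state to check that $v$ is nonempty. At the separator it retains only the $S\times S$ submatrix, and it then computes $H_u$. It rejects inputs of any other form. Its number of states is at most

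$$1+3^{k^2}n^k+9^{k^2}n^k\le2\cdot9^{k^2}n^k.$$

The reverse of this DFA is a UFA, and so gives a mod-2-MA for $h_S$. By (3), the direct sum over $S\in\mathcal F$ accepts $(L)_\$$. ◀

**Proof of Theorem 8.** Run the algorithm of Lemma 9 on $(L)_\$$. Answer a membership query of the form $u\$v$, with $u\in\Sigma^*$ and $v\in\Sigma^+$, by an MQ on $uv^\omega$. Answer all other membership queries negatively. Lemma 10 bounds the running time. ◀

A class is *polynomially predictable with membership queries* if a learner, given MQs and labeled examples from an arbitrary distribution, can predict the label of a fresh example with error probability at most $\epsilon$. Its time must be polynomial in $1/\epsilon$ and in given bounds on the target size and the example length. Polynomial time learning with MQs and EQs implies this whenever hypotheses can be evaluated in polynomial time (see [1] and [2, §4]). Mod-2-MAs can be so evaluated.

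▶ **Corollary 11.** *For every fixed $k$, the $k$-SUBAs are polynomially predictable with membership queries.*

Angluin et al. [3] showed that quadratic dimension is necessary for SUBAs. The exponent in Lemma 10 is optimal for every $k$.

▶ **Theorem 12.** *For every $k\ge1$ and every even $s\ge2$, there is a $k$-SUBA with $k(s+1)$ states over four letters, accepting a language $L$, such that every mod-2-MA for $(L)_\$$ has dimension at least $s^{2k}-1$.*

**Proof.** Let $Z$ be the disjoint union of sets $Z_1,\ldots,Z_k$ of size $s$, and fix $z_i\in Z_i$. The states are the elements of $Z$, which are nonfinal, and the final states $e_1,\ldots,e_k$. All states are initial. The letters $a,b$ act on $Z$ as generators of its symmetric group. The only other transitions are $(z_i,c,e_i)$ and $(e_i,d,z_i)$.

A word with a final path contains the letter $d$. Just before its first $d$, every path is in one of the $k$ states $e_i$. The transitions are bideterministic, so this state determines the path. Hence the automaton is a $k$-SUBA.

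For $\alpha\in Z_1\times\cdots\times Z_k$, choose $x_\alpha\in\{a,b\}^*$ that exchanges $z_i$ with $\alpha_i$ for each $i$ and fixes the rest of $Z$. Consider

$$v=x_\alpha\,cd\,x_\beta\;x_{\beta'}\,cd\,x_{\alpha'}.$$

A path on $v^\omega$ must start at some $\alpha_i$. It passes the second $c$ exactly when $\beta_i=\beta'_i$, and then reaches $\alpha'_i$ at the end of $v$. It passes the next $c$ exactly when $\alpha'_i=\alpha_i$. Thus $v^\omega\in L$ if and only if $(\alpha_i,\beta_i)=(\alpha'_i,\beta'_i)$ for some $i$.

Form the matrix whose rows are indexed by the words $\$\,x_\alpha cd\,x_\beta$, whose columns are indexed by the words $x_{\beta'}cd\,x_{\alpha'}$, and whose entries indicate whether the concatenation is in $(L)_\$$. Over $\mathrm{GF}(2)$ it equals

$$J^{\otimes k}+(J+I)^{\otimes k},$$

where $J$ and $I$ are the all-ones and identity matrices of order $s^2$. Since $s$ is even, $(J+I)^2=I$. The second summand is therefore invertible, and the first has rank one. So the matrix has rank at least $s^{2k}-1$. A mod-2-MA for $(L)_\$$ factors this matrix through its state space, so its dimension is at least this rank. ◀

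Suppose that $n$-state targets are allowed $k(n)$ final paths per word, where $k(n)$ tends to infinity. For each fixed $k$, the class then contains all sufficiently large automata from Theorem 12. Hence no polynomial in $n$ bounds the dimension of correct hypotheses, however slowly $k(n)$ grows.

## 7 Discussion

We have shown that CUBAs, SUBAs, 2-SUBAs and so on form a strict succinctness hierarchy, although the corresponding classes on finite words are polynomially equivalent. The learning method of [2] works in polynomial time at each fixed level, and its hypotheses become superpolynomial when the level grows with the number of states. This last limitation concerns mod-2-MAs for $(L)_\$$ and is not a lower bound for arbitrary learners.

The factorial bound for SUBAs in Theorem 7 is tight up to a factor $2^{O(n)}$, and the dimension bound of Theorem 12 is tight up to a factor depending on $k$. We have not shown that Theorems 2 and 5 are tight. The cost of completing a SUBA lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n\log n)}$. Do $2^{O(n)}$ states always suffice? The exponent $1/(k+1)$ in Theorem 5 comes from using $k$ clocks, each slower than the previous one by a factor of $4m$. Can it be made independent of $k$?
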